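\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lv}{\lambda_{\mathrm v}}
\newcommand{\lh}{\lambda_{\mathrm h}}
\newcommand{\bc}{\beta_{\mathrm{critical}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\G}{\mathrm{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TC}{TC}
\allowdisplaybreaks

\begin{document}
\title{Maximum Mutual Information between the Layers of a\\ Randomly Initialized Restricted Boltzmann Machine}
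\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yasuda, Maeno, and Takahashi proposed to initialize a restricted Boltzmann machine (RBM) so that information passes easily between its layers. For $\{-1,1\}$ units, their criterion places the Gaussian weights at the spin-glass transition point.
In this study, we determine how much Shannon information the layers of an RBM with Gaussian weights can share.
The maximum is taken over the temperature, including the spin-glass phase, and over all biases, which may be chosen after seeing the weights and the data.
For binary units, it is attained strictly inside the paramagnetic phase, at an asymptotically unique point given by a scalar equation. For layers of equal size, it is about $0.256$ bits per hidden unit.
When arbitrary finite-valued units are allowed, the sharp ceiling is $\ln2-1/2$ nats, or about $0.279$ bits, and the scalar equation becomes exactly that of the transition point.
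Both ceilings hold outside an event whose probability is exponentially small in the number of weights, so they persist under any change of the weight distribution that costs $o(1)$ nats per weight.
In contrast, we prove that a scaled random orthogonal matrix gives binary units about $0.691$ bits per hidden unit.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A restricted Boltzmann machine (RBM) is a Gibbs distribution on a visible and a hidden layer, with interactions only between the layers~\cite{Smolensky,Hinton}. Its training usually starts from independent Gaussian weights, and the initial machine is then a bipartite Sherrington--Kirkpatrick (SK) model~\cite{Barra}. Yasuda, Maeno, and Takahashi~\cite{YMT} argued that the variance of the weights should be chosen to ease the transfer of information between the layers. They measured this transfer by an averaged sum of covariances, the layer correlation (LC). For $\{-1,1\}$ units, their replica calculation selects the spin-glass transition point, which coincides with Xavier initialization~\cite{Glorot} when the layers have the same size.

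The transfer can also be measured by the mutual information (MI), as in the infomax principle~\cite{Linsker}. The MI of random feed-forward networks has been computed~\cite{Gabrie} and used to compare initializations~\cite{Tanner}. In those networks the input distribution is prescribed, whereas both marginals of an RBM depend on the weights and can be glassy. For two-dimensional ferromagnets, the MI between two regions was observed numerically to peak in the paramagnetic phase~\cite{Wilms}. A R\'enyi version of the MI has been studied in the SK model by simulation and replica calculations~\cite{Alba}. The free energy of the bipartite SK model was recently identified at all temperatures, first without fields~\cite{CIM} and then with deterministic fields~\cite{BM}. These formulas do not locate the maximum of the MI, and they do not cover biases that depend on the weights. We know of no earlier determination of this maximum, rigorous or heuristic.

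This study determines the maximum and, for binary units, the maximizer. The main step is an upper bound on the MI of Thouless--Anderson--Palmer (TAP) type~\cite{TAP}, valid at every temperature and simultaneously for all biases. It requires neither replica symmetry nor a formula for the free energy.

Section~\ref{sec:RBM} defines the problem and states the two main theorems. In section~\ref{sec:analysis}, the upper bound is presented and maximized. Section~\ref{sec:comparison} compares several initializations and shows that orthogonal weights exceed the ceiling. Section~\ref{sec:summary} gives a summary and open issues. The longer proofs are in the appendices.

\section{Restricted Boltzmann Machine and Mutual Information}
\label{sec:RBM}

Let $V$ and $H$ index $n$ visible and $m$ hidden units, and put $N:=n+m$. We let $N\to\infty$ with $\alpha:=m/n$ fixed, and write $\lv:=n/N$ and $\lh:=m/N$. The units take values in a fixed finite set $\cX\subset\mathbb R$, and a configuration is denoted by $\bm z=(\bm v,\bm h)$. The RBM is
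\begin{align}
P(\bm v,\bm h):=\frac1Z\exp\big(\bm v^\top\bm w\bm h\big)\prod_{u\in V\cup H}p_u(z_u),
\qquad \bm w=\sigma\bm g,\qquad \sigma:=\frac{\beta}{\sqrt N},
\label{eqn:RBM}
\end{align}
where $\bm g$ is an $n\times m$ matrix of independent standard Gaussian variables. The \emph{priors} $p_u$ are arbitrary probability vectors on $\cX$. Zero entries are allowed, so the layers can use different alphabets. When $\cX=\{-1,1\}$, we write $p_i(v_i)\propto e^{b_iv_i}$ and $p_j(h_j)\propto e^{c_jh_j}$, where $\bm b$ and $\bm c$ are the biases.

The LC of reference~\cite{YMT} is the average of $\sum_{i,j}\Cov(v_i,h_j)$ over $\bm w$. For $\{-1,1\}$ visible units with $\bm b=\bm0$ and deterministic hidden biases, it is exactly zero: reversing the $i$th row of $\bm w$ preserves the law of $\bm w$ and reverses $\Cov(v_i,h_j)$. The maximizer of the LC must therefore be understood through a small nonzero bias, a device that reference~\cite{YMT} uses for $\{-1,1\}$ hidden units. The MI,
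\begin{align*}
I(\bm v;\bm h):=\sum_{\bm v,\bm h}P(\bm v,\bm h)\ln\frac{P(\bm v,\bm h)}{P(\bm v)P(\bm h)},
\end{align*}
is invariant under such reversals. It is evaluated at fixed weights, and is thus a random variable through $\bm g$.

The results are expressed in terms of a scalar channel. Let $\xi$ be a standard Gaussian variable, whose law is denoted by $D\xi$. For an independent input $v$ with law $\pi$, put $J(\pi,s):=I(v;\sqrt s\,v+\xi)$. The derivative $2\partial_sJ(\pi,s)$ equals the minimum mean-square error (MMSE) of estimating $v$ from the output~\cite{GSV}. For the uniform law on $\{-1,1\}$ we omit $\pi$, so that
\begin{align*}
J(s)&=s-\int D\xi\,\ln\cosh(s+\sqrt s\,\xi),\\
M(s)&:=2J'(s)=\int D\xi\,\sech^2(s+\sqrt s\,\xi)=e^{-s/2}\int D\xi\,\sech(\sqrt s\,\xi).
\end{align*}
The last expression shows that $M$ decreases strictly from $1$ to $0$. Hence
\begin{align}
F(t):=\lv J(\lh t)+\lh J(\lv t)-\frac{\lv\lh}{2}t
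\label{eqn:F}
\end{align}
is strictly concave on $[0,\infty)$. Its maximum is $C(\alpha):=F(\beta_*^2)$, where $\beta_*$ is the unique positive solution to
\begin{align}
M\Big(\frac{\alpha\beta_*^2}{1+\alpha}\Big)+M\Big(\frac{\beta_*^2}{1+\alpha}\Big)=1.
\label{eqn:beta*}
\end{align}

Let $F_\G$ be obtained from $F$ by replacing $J(s)$ with its Gaussian-input counterpart $\frac12\ln(1+s)$. This replaces $M(s)$ by $1/(1+s)$, and equation~(\ref{eqn:beta*}) becomes $\lv\lh\beta^4=1$. Therefore, $F_\G$ is maximized exactly at the spin-glass transition point of references~\cite{Barra,YMT},
\begin{align*}
\bc^2=\sqrt\alpha+\frac1{\sqrt\alpha},
\quad\text{with value}\quad
C_\G(\alpha):=\frac{\ln(1+\sqrt\alpha)+\alpha\ln(1+1/\sqrt\alpha)-\sqrt\alpha}{2(1+\alpha)}.
\end{align*}
For $s>0$, we have $M(s)<1/(1+s)$, because $1/(1+s)$ is the error of the best linear estimator and the optimal estimator is not linear. It follows that
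\begin{align*}
\beta_*<\bc\qquad\text{for every }\alpha.
\end{align*}

We say that a statement holds \emph{with overwhelming probability} if, for some $\gamma>0$ and all large $N$, it holds on an event of probability at least $1-e^{-\gamma N^2}$. Throughout, $B$ is an arbitrarily large fixed constant.

\begin{theorem}[binary units]
\label{thm:binary}
Let $\cX=\{-1,1\}$.
\begin{enumerate}
\item[(i)] If $\beta\le\bc$ is fixed and all biases are zero, then $I(\bm v;\bm h)/N\to F(\beta^2)$ in probability. In particular, the limit at $\beta=\beta_*$ is $C(\alpha)$.
\item[(ii)] For every $\delta>0$, with overwhelming probability,
\[
\sup_{0\le\beta\le B}\ \sup_{\bm b\in\mathbb R^n,\,\bm c\in\mathbb R^m}I(\bm v;\bm h)\le\big(C(\alpha)+\delta\big)N .
\]
\item[(iii)] For every $\delta'>0$, there is $\delta>0$ such that the following holds with probability tending to one. Whenever $\beta\le B$, $\bm b$, and $\bm c$ give $I(\bm v;\bm h)\ge(C(\alpha)-\delta)N$, we have $|\beta-\beta_*|\le\delta'$, and at most $\delta'N$ biases exceed $\delta'$ in absolute value.
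\end{enumerate}
\end{theorem}

\begin{theorem}[arbitrary units]
\label{thm:general}
Let $\delta>0$.
\begin{enumerate}
\item[(i)] For every finite $\cX$, with overwhelming probability, $I(\bm v;\bm h)\le(C_\G(\alpha)+\delta)N$ simultaneously for all $\beta\le B$ and all priors.
\item[(ii)] There are a finite $\cX$, a prior common to all units, and a value of $\beta$ for which $I(\bm v;\bm h)\ge(C_\G(\alpha)-\delta)N$ with probability tending to one.
\end{enumerate}
\end{theorem}

\section{Statistical Mechanical Analysis}
\label{sec:analysis}

This section treats the upper bounds and the uniqueness of the maximizer. Theorems~\ref{thm:binary}(i) and~\ref{thm:general}(ii) are proved in Appendix~\ref{app:exact}. By rescaling the units and changing $B$, we assume here and in Appendix~\ref{app:pinning} that $\cX\subset[-1,1]$. We put $q:=|\cX|$.

\subsection{Upper bound based on pinning}

Let $S\subset V\cup H$ contain each unit independently with probability $\eta$, and draw $\bm z$ from $P$ independently of $S$. The \emph{pinned measure} is $\mu:=P(\,\cdot\mid\bm z_S)$. It is an RBM with the same weights, in which the priors on $S$ are point masses. We write $\E$ for the average over $(S,\bm z_S)$ at fixed weights.

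For any law $\mu$ of $\bm z$, let $\la\cdot\ra$ be its expectation and $\mu_u$ its one-unit marginals, and put
\begin{align*}
\bar{\bm z}:=\la\bm z\ra,\qquad \bm x:=\bm v-\bar{\bm v},\qquad \bm y:=\bm h-\bar{\bm h},\qquad X:=\la|\bm x|^2\ra,\qquad Y:=\la|\bm y|^2\ra .
\end{align*}
Let $\mathsf H$ denote entropy, and let $\TC(\mu):=\KL(\mu\,\|\otimes_u\mu_u)$ be the total correlation. In an RBM, the units of one layer are independent given the other layer. Hence, for the pinned measure,
\begin{align}
I_\mu(\bm v;\bm h)&=\mathsf H_\mu(\bm v,\bm h)-\mathsf H_\mu(\bm v\mid\bm h)-\mathsf H_\mu(\bm h\mid\bm v)\nonumber\\
&=\sum_{i\in V}I_\mu(v_i;\bm h)+\sum_{j\in H}I_\mu(h_j;\bm v)-\TC(\mu).
\label{eqn:decomposition}
\end{align}
We will show that, after pinning, most units communicate with the opposite layer through a nearly Gaussian channel, and that $\TC(\mu)$ is at least the Onsager term $\sigma^2XY/2$ up to a small error. This leads to the functional
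\begin{align*}
\Psi(\mu):=\sum_{i\in V}J(\mu_i,\sigma^2Y)+\sum_{j\in H}J(\mu_j,\sigma^2X)-\frac{\sigma^2}{2}XY .
\end{align*}

\begin{proposition}
\label{prop:TAP}
There is a constant $K=K(q,B)$ such that, for every $\eps\in(0,1/4)$, the following holds with overwhelming probability. For all $\beta\le B$ and all priors, there is $\eta\in[\eps,2\eps]$ for which
\begin{align}
I(\bm v;\bm h)\le\E\,\Psi(\mu)+K\eps N .
\label{eqn:TAP_bound}
\end{align}
If $\cX=\{-1,1\}$, then, for the same $\eta$, the expected number of $i\in V$ such that
\begin{align}
|\bar v_i|\le\tfrac12\quad\text{and}\quad
\big|\tanh^{-1}\bar v_i-b_i-(\bm w\bar{\bm h})_i+\sigma^2Y\bar v_i\big|>\eps
\label{eqn:TAP_equation}
\end{align}
is at most $2\eps N$. The analogous statement holds for the hidden layer.
\end{proposition}

The proof is given in Appendix~\ref{app:pinning}.

\subsection{Maximization of the upper bound}

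We need the fact that, among two-point inputs of a given variance, the equiprobable one carries the most information. This belongs to the theory of finite signal constellations (cf.\ reference~\cite{WuVerdu}), and we do not claim it as new. We give a proof that includes the case of equality.

\begin{lemma}
\label{lem:binary}
Let $\pi_a$ be the law on $\{-1,1\}$ with mean $a$. Then $J(\pi_a,s)\le J((1-a^2)s)$. The inequality is strict when $s>0$ and $0<|a|<1$.
\end{lemma}

\begin{proof}
The case $|a|=1$ is trivial. Otherwise, write $a=\tanh f$ and $k:=\cosh f$, so that $1-a^2=k^{-2}$. The output has density $e^{-s/2}\cosh(f+\sqrt s\,\xi)/k$ with respect to $D\xi$, and the posterior variance is $\sech^2(f+\sqrt s\,\xi)$. Averaging over $\pm\xi$ and then shifting the Gaussian variable gives
\begin{align*}
2\partial_sJ(\pi_a,s)
&=\frac{e^{-s/2}}{k}\int D\xi\,\sech(f+\sqrt s\,\xi)\\
&=e^{-s/2}\int D\xi\,\frac{\cosh(\sqrt s\,\xi)}{k^2+\sinh^2(\sqrt s\,\xi)}
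=\int\frac{D\xi}{k^2+\sinh^2(s+\sqrt s\,\xi)} .
\end{align*}
We have $\sinh^2r\ge k^2\sinh^2(r/k)$, strictly if $k>1$ and $r\ne0$. Therefore,
\begin{align*}
2\partial_sJ(\pi_a,s)
\le\frac1{k^2}\int D\xi\,\sech^2\Big(\frac sk+\frac{\sqrt s}{k}\xi\Big)
\le\frac1{k^2}\int D\xi\,\sech^2\Big(\frac s{k^2}+\frac{\sqrt s}{k}\xi\Big)
=\frac{M(s/k^2)}{k^2}.
\end{align*}
The second inequality holds because the convolution of $\sech^2$ with a centered Gaussian density is even and log-concave, and hence nonincreasing on $[0,\infty)$. Integration in $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:binary}(ii) and~\ref{thm:general}(i)]
Put $t_\mu:=\beta^2(X/n)(Y/m)$. For binary units, Lemma~\ref{lem:binary} and the concavity of $J$ give
\begin{align}
\Psi(\mu)&\le\sum_{i\in V}J\big((1-\bar v_i^2)\sigma^2Y\big)+\sum_{j\in H}J\big((1-\bar h_j^2)\sigma^2X\big)-\frac{\sigma^2XY}{2}\nonumber\\
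&\le nJ\Big(\frac{\sigma^2XY}{n}\Big)+mJ\Big(\frac{\sigma^2XY}{m}\Big)-\frac{\sigma^2XY}{2}
=NF(t_\mu)\le NC(\alpha).
\label{eqn:chain}
\end{align}
For arbitrary units, we replace Lemma~\ref{lem:binary} by the capacity bound $J(\pi,s)\le\frac12\ln(1+s\Var\pi)$ and obtain $\Psi(\mu)\le NF_\G(t_\mu)\le NC_\G(\alpha)$. Both claims follow from equation~(\ref{eqn:TAP_bound}) with $K\eps\le\delta$.
\end{proof}

Thus, biases and glassy freezing affect the bound only through $t_\mu$, the value of $\beta^2$ after both layers are rescaled to unit mean variance. This is why the structure of the spin-glass phase is never needed.

\begin{proof}[Proof of Theorem~\ref{thm:binary}(iii)]
For probability measures $\omega_{\mathrm v},\omega_{\mathrm h}$ on $[-1,1]$, put $e_\ell:=\int(1-a^2)\,\omega_\ell(da)$ and
\begin{align*}
\psi(\beta,\omega_{\mathrm v},\omega_{\mathrm h}):=\lv\!\int\! J(\pi_a,\lh\beta^2e_{\mathrm h})\,\omega_{\mathrm v}(da)
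+\lh\!\int\! J(\pi_a,\lv\beta^2e_{\mathrm v})\,\omega_{\mathrm h}(da)-\frac{\lv\lh}{2}\beta^2e_{\mathrm v}e_{\mathrm h}.
\end{align*}
Then $\Psi(\mu)/N$ is the value of $\psi$ at the empirical laws of $\bar v_i$ and $\bar h_j$. With $\beta\in[0,B]$ and the weak topology on measures, $\psi$ is continuous on a compact space. The steps in equation~(\ref{eqn:chain}) show that $\psi\le C(\alpha)$.

Suppose that equality holds. The last step forces $\beta^2e_{\mathrm v}e_{\mathrm h}=\beta_*^2>0$. The strict concavity of $J$ forces $1-a^2=e_\ell>0$ for $\omega_\ell$-almost every $a$. Lemma~\ref{lem:binary} then forces $a=0$. Hence both measures are concentrated at zero, and $\beta=\beta_*$.

Now apply Proposition~\ref{prop:TAP} with $\eps=\delta$. If $I(\bm v;\bm h)\ge(C(\alpha)-\delta)N$, then $\E[C(\alpha)-\psi]\le(K+1)\delta$. By compactness and Markov's inequality,
\[
|\beta-\beta_*|+\E|\bar{\bm z}|^2/N\le r(\delta),
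\]
where $r(\delta)\to0$ as $\delta\to0$ and $r$ does not depend on $N$, $\bm g$, or the parameters. With probability tending to one, $\|\bm g\|_\op\le2\sqrt N$, and then $\E|\bm w\bar{\bm h}|^2\le4B^2r(\delta)N$. Put $\rho:=r(\delta)^{1/3}$, and take $\delta$ small enough that $\rho\le1/2$. If $|b_i|>\delta+(3+B^2)\rho$, then, for every outcome of the pinning, either $|\bar v_i|>\rho$, or $|(\bm w\bar{\bm h})_i|>\rho$, or~(\ref{eqn:TAP_equation}) holds. Taking expectations, the number of such $i$ is at most $((1+4B^2)\rho+2\delta)N$. The hidden biases are treated in the same way.
\end{proof}

\section{Comparison of Initializations}
\label{sec:comparison}

Table~\ref{tab:values} lists the limiting MI for layers of equal size. The decimal values in this section are evaluations of the formulas by one-dimensional quadrature.

\begin{table}[ht]
\centering
\caption{Limiting MI per hidden unit when $\alpha=1$.}
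\label{tab:values}
\begin{tabular}{|l|l|c|c|}
\hline
weights & units and biases & nats & bits\\ \hline
Gaussian, $\beta=\bc$ (Xavier) & $\{-1,1\}$, zero biases & $2J(1)-1/2$ & $0.251$\\
Gaussian, best $\beta$ & $\{-1,1\}$, best biases & $2C(1)$ & $0.256$\\
Gaussian, best $\beta$ & supremum over alphabets and priors & $\ln2-1/2$ & $0.279$\\
orthogonal, scale $\sqrt{12}$ & $\{-1,1\}$, zero biases & $2J(3)-\ln2$ & $0.691$\\ \hline
\end{tabular}
\end{table}

\subsection{Gaussian weights}

For $\alpha=1$, we have $\beta_*\approx1.30$ and $\bc\approx1.41$. The initialization of reference~\cite{YMT} then attains about $98\%$ of the maximum. For a wide hidden layer, however, the two scales separate:
\begin{align*}
\beta_*^2\sim2\ln\alpha,\qquad \bc^2\sim\sqrt\alpha\qquad(\alpha\to\infty).
\end{align*}
Indeed, $s:=\lh\beta_*^2$ is less than $\sqrt\alpha$, so equation~(\ref{eqn:beta*}) gives $M(s)=1-M(s/\alpha)\sim s/\alpha\to0$. Thus $s\to\infty$, and the claim follows from $\ln M(s)=-s/2+O(\ln s)$.

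For $\{0,1\}$ hidden units, the substitution $h_j=(1+h_j')/2$ produces a $\{-1,1\}$ machine with weights $\bm w/2$, hidden biases $\bm c/2$, and visible biases $b_i+\frac12\sum_jw_{i,j}$. The maximum is therefore again $C(\alpha)$, and it is attained at
\begin{align*}
\beta=2\beta_*,\qquad c_j=0,\qquad b_i=-\frac12\sum_{j\in H}w_{i,j}.
\end{align*}
These biases center the hidden units, as recommended on other grounds in references~\cite{Montavon,Melchior}. By Theorem~\ref{thm:binary}(iii), centering is also necessary. If $\bm b=\bm0$, the transformed visible biases are independent Gaussian variables of variance $\lh\beta^2/4$. Hence $I(\bm v;\bm h)/N$ stays a positive distance below $C(\alpha)$, uniformly in $\beta\le B$ and $\bm c$, with probability tending to one.

\subsection{Other weight distributions}

Because the exceptional probability is $e^{-\gamma N^2}$, the ceilings extend to many other laws of the weights.

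\begin{corollary}
Let $P_{\mathrm{ini}}$ be the law of $\bm w$ in equation~(\ref{eqn:RBM}) for a fixed $\beta>0$. If $\bm w$ is instead drawn from a law $Q$ with $\KL(Q\,\|\,P_{\mathrm{ini}})=o(N^2)$, then the bounds in Theorems~\ref{thm:binary}(ii) and~\ref{thm:general}(i) hold for all biases and priors, with probability tending to one.
\end{corollary}

\begin{proof}
By data processing, $Q(A)\ln(1/P_{\mathrm{ini}}(A))\le\KL(Q\,\|\,P_{\mathrm{ini}})+\ln2$ for every event $A$. Take $A$ to be the event that the bound fails.
\end{proof}

An example is $\bm w=\sigma\bm g+\bm\Delta$, where $\bm\Delta$ is computed from a dataset independently of $\bm g$ and $\|\bm\Delta\|_\Fr^2=o(N)$. Thus, adding $o(N)$ orthogonal data modes of bounded strength does not raise the ceiling.

Nevertheless, a dense and dataset-free initialization can exceed it. Orthogonal weights were proposed for feed-forward networks in reference~\cite{Saxe} and for Boltzmann machines in reference~\cite{Taniguchi}.

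\begin{theorem}
\label{thm:orthogonal}
Let $n=m$, let $\cX=\{-1,1\}$, and let all biases be zero. If $\bm w=\sqrt{12}\,\bm O$, where $\bm O$ is Haar distributed on the orthogonal group, then $I(\bm v;\bm h)/m\to2J(3)-\ln2$ in probability.
\end{theorem}

The proof is given in Appendix~\ref{app:exact}. The limit is about $2.7$ times the most that binary units can reach with Gaussian weights.

\section{Summary and Future Studies}
\label{sec:summary}

We determined the maximum MI between the layers of a large RBM with Gaussian weights. For binary units, it is $(C(\alpha)+o(1))N$, and attaining it requires centered units and the scale $\beta_*<\bc$ of equation~(\ref{eqn:beta*}). Over all finite-valued units, the sharp constant is $C_\G(\alpha)$. This gives the scale proposed in reference~\cite{YMT} an exact information-theoretic meaning: it solves the same optimization problem with Gaussian units of unit variance in place of binary ones.

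Three issues remain. First, our results concern the initial machine, and we have not shown that a larger MI accelerates learning. The separation of $\beta_*$ from $\bc$ at large $\alpha$, and the gain from orthogonal weights, provide two settings in which this could be tested. Second, $\cX$ and $B$ are fixed as $N\to\infty$. The upper bound does not cover unbounded units, such as those of the Gaussian--Bernoulli RBM. Third, Theorem~\ref{thm:orthogonal} evaluates one orthogonal initialization. The maximum over scales and biases in that ensemble is not determined here.

\appendix
\section{Proof of Proposition~\ref{prop:TAP}}
\label{app:pinning}

We use two standard tools. The entropy inequality states that $\E_\mu f\le\KL(\mu\,\|\,\pi)+\ln\E_\pi e^f$. Gaussian concentration~\cite{Ledoux} states that an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $r$ with probability at most $e^{-r^2/2L^2}$.

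Let $\tau\in(0,\eps^2]$ be a constant, to be chosen last. The mean of $\|\bm g\|_\Fr$ is at most $N/2$. The mean of $\|\bm g\|_\op$ is at most $\sqrt n+\sqrt m\le\sqrt{2N}$, so the set $\{\|\bm g\|_\op\le3\sqrt N\}$ has probability greater than $1/2$. We apply concentration to $\|\bm g\|_\Fr$ and to the distance from this set. With overwhelming probability,
\begin{align}
\|\bm g\|_\Fr\le N,\qquad \bm g=\bm g'+\bm g'',\qquad \|\bm g'\|_\op\le3\sqrt N,\qquad\|\bm g''\|_\Fr\le\tau N .
\label{eqn:split}
\end{align}
All overwhelming events below are intersected with this one.

\subsection{Pinning}

Put $T(\mu):=\sum_{u,u'}I_\mu(z_u;z_{u'})$, including the terms $u=u'$. By Pinsker's inequality, for functions $f,f'$ bounded by one in absolute value,
\begin{align}
|\Cov_\mu(f(z_u),f'(z_{u'}))|\le\|\mu_{uu'}-\mu_u\otimes\mu_{u'}\|_1\le\sqrt{2I_\mu(z_u;z_{u'})},
\label{eqn:pinsker}
\end{align}
where $\mu_{uu'}$ is the law of $(z_u,z_{u'})$. Since $x_i^2,y_j^2\le4$, it follows that
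\begin{align}
\|\Cov_\mu(\bm z)\|_\Fr^2\le2T(\mu),\qquad
\max\big\{\Var_\mu|\bm x|^2,\ \Var_\mu|\bm y|^2\big\}\le16N\sqrt{2T(\mu)} .
\label{eqn:T_bounds}
\end{align}
The first bound in the next lemma is the pinning lemma~\cite{Montanari,RT}. The second is an erasure version of an estimate in reference~\cite{EAM}.

\begin{lemma}
\label{lem:pinning}
For every law $P$ of $\bm z$, there is $\eta\in[\eps,2\eps]$ such that $\E\,T(\mu)\le2\eps^{-1}N\ln q$ and $\|\E\Cov_\mu(\bm z)\|_\op\le\eps^{-1}$.
\end{lemma}

\begin{proof}
The polynomial $f(\eta):=\sum_u\E_S\,\mathsf H(z_u\mid\bm z_{S\setminus\{u\}})$ takes values in $[0,N\ln q]$, and
\[
-f'(\eta)=\sum_{u\ne u'}\E_S\,I(z_u;z_{u'}\mid\bm z_{S\setminus\{u,u'\}})\ge\E\,T(\mu)-N\ln q .
\]
The mean value theorem on $[\eps,2\eps]$ gives the first bound. Since the conditional mean is the best estimator, every $\bm a\in\mathbb R^N$ satisfies
\[
\E\Var_\mu(\bm a\cdot\bm z)\le\E\Big(\bm a\cdot\bm z-\frac1\eta\sum_{u\in S}a_uz_u\Big)^2\le\frac{|\bm a|^2}{\eta},
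\]
where the middle average is over $S$ and $\bm z\sim P$. This gives the second bound.
\end{proof}

\subsection{Lower bound on the total correlation}

The use of many replicas to make an Onsager correction uniform over all centers is due to Subag~\cite{Subag} and Chen, Panchenko, and Subag~\cite{CPS}. Here the number of replicas is proportional to $N$.

\begin{lemma}
\label{lem:onsager}
With overwhelming probability, for all $\beta\le B$ and all laws $\mu$ of $\bm z$,
\[
\TC(\mu)\ge\la\bm x^\top\bm w\bm y\ra-\frac{\sigma^2}{2}\la|\bm x|^2|\bm y|^2\ra-B^2\tau\,T(\mu)-2\tau N .
\]
\end{lemma}

\begin{proof}
Let $k:=\lceil\tau N\rceil$. For a center $(\bm a,\bm a')\in[-1,1]^N$ and configurations $\bm z^1,\dots,\bm z^k$, put
\[
\bm R:=\sum_{l=1}^k(\bm v^l-\bm a)(\bm h^l-\bm a')^\top,\qquad
f:=\sigma\tr(\bm g^\top\bm R)-\frac{\sigma^2}{2}\|\bm R\|_\Fr^2 .
\]
The average of $e^f$ over $\bm g$ is one. Restrict $\beta$ and the coordinates of the center to multiples of $N^{-10}$. Let $\pi$ range over the product measures each of whose factors is proportional to a vector in $\{0,\dots,N\}^q$. There are $e^{O(N\ln N)}$ choices in total. By Markov's inequality and a union bound, with overwhelming probability,
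\[
\ln\E_{\pi^{\otimes k}}e^f\le\tau^2N^2\qquad\text{for all these choices.}
\]

Given $\mu$, take $\pi_u(a)\propto\lceil N\mu_u(a)\rceil$. Then $\mu_u\le(1+q/N)\pi_u$, so $\KL(\mu\,\|\,\pi)\le\TC(\mu)+q$. Take the grid point nearest to $(\beta,\bar{\bm z})$. Since $\|\bm g\|_\Fr\le N$ and $\|\bm R\|_\Fr\le2N^2$, this rounding changes $f$ by $o(1)$ uniformly. At the exact center $\bar{\bm z}$,
\[
\E_{\mu^{\otimes k}}f=k\la\bm x^\top\bm w\bm y\ra-\frac{\sigma^2}{2}\Big(k\la|\bm x|^2|\bm y|^2\ra+k(k-1)\|\la\bm x\bm y^\top\ra\|_\Fr^2\Big).
\]
By the entropy inequality, this is at most $k(\TC(\mu)+q)+\tau^2N^2+o(1)$. Divide by $k$, and use $\sigma^2(k-1)\le B^2\tau$ and equation~(\ref{eqn:T_bounds}).
\end{proof}

\subsection{Local fields of the pinned units}

A random projection of a weakly correlated vector is nearly Gaussian~\cite{Sudakov,DF}. We need this for the rows $\bm g_i$ of $\bm g$, although the measure depends on those rows. The rows of the pinned units enter the pinned measure only through the priors, and a net of priors is small enough for a union bound.

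Write $\|f\|_\star^2:=\int D\xi\,|f(\xi)|^2$. For a law $\nu$ of $\bm h$ with covariance matrix $\bm\Sigma$, let $\bm y$ be $\bm h$ centered under $\nu$, and define
\[
\cD(\bm r,\nu):=\Big\|\E_\nu\exp\big(\mathrm i\xi\,\bm r\cdot\bm y/\sqrt N\big)-\exp\big(-\xi^2\tr\bm\Sigma/2N\big)\Big\|_\star,\qquad\bm r\in\mathbb R^m .
\]
Since $|e^{\mathrm ia}-e^{\mathrm ia'}|\le|a-a'|$,
\begin{align}
|\cD(\bm r,\nu)-\cD(\bm r',\nu)|\le|\bm\Sigma^{1/2}(\bm r-\bm r')|/\sqrt N .
\label{eqn:lipschitz}
\end{align}
Let $\overline\cD(\nu)$ be the mean of $\cD(\bm r,\nu)$ over a standard Gaussian $\bm r$. Put $Y=\tr\bm\Sigma$, and let $\bm y'$ be an independent copy of $\bm y$. At fixed $\xi$, the mean squared modulus of the difference defining $\cD$ is
\[
\E_\nu e^{-\xi^2|\bm y-\bm y'|^2/2N}-2e^{-\xi^2Y/2N}\E_\nu e^{-\xi^2|\bm y|^2/2N}+e^{-\xi^2Y/N}
\le\frac{\xi^2}{N}\E_\nu\Big[2\big||\bm y|^2-Y\big|+|\bm y\cdot\bm y'|\Big].
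\]
Since $\E_\nu(\bm y\cdot\bm y')^2=\|\bm\Sigma\|_\Fr^2$, we obtain
\begin{align}
\overline\cD(\nu)^2\le\frac1N\Big(2\sqrt{\Var_\nu|\bm y|^2}+\|\bm\Sigma\|_\Fr\Big).
\label{eqn:mean_D}
\end{align}

\begin{lemma}
\label{lem:fields}
With overwhelming probability, the following holds for all $\beta\le B$, all priors, all $S$, and all values of $\bm z_S$ of positive probability. The law $\nu$ of $\bm h$ under $P(\,\cdot\mid\bm z_S)$ satisfies, with $A:=S\cap V$,
\begin{align}
\sum_{i\in A}\cD(\bm g_i,\nu)\le N\overline\cD(\nu)+4\tau\sqrt N\,\|\bm\Sigma\|_\Fr+\sqrt{\tr(\bm g''\bm\Sigma\bm g''^{\top})}+2\tau N .
\label{eqn:fields}
\end{align}
\end{lemma}

\begin{proof}
First fix $A\subset V$, condition on the rows outside $A$, and let $\nu$ be any law determined by those rows. Let $\bm\Pi$ project onto the eigenspaces of $\bm\Sigma$ with eigenvalues above $\tau^{-2}$. Then $\tr(\bm\Pi\bm\Sigma)\le\tau^2\|\bm\Sigma\|_\Fr^2$. By equation~(\ref{eqn:lipschitz}), the sum $\sum_{i\in A}\cD(\bm g_i-\bm\Pi\bm g_i,\nu)$ is a $\tau^{-1}$-Lipschitz function of the rows in $A$. Its mean is at most
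\[
N\overline\cD(\nu)+\sqrt{N\tr(\bm\Pi\bm\Sigma)} .
\]
It exceeds its mean by more than $\tau N$ with probability at most $e^{-\tau^4N^2/2}$. On the event~(\ref{eqn:split}), restoring the components $\bm\Pi\bm g_i$ increases the sum by at most
\[
\frac1{\sqrt N}\sum_{i\in V}|\bm\Sigma^{1/2}\bm\Pi\bm g_i|\le\|\bm g\bm\Sigma^{1/2}\bm\Pi\|_\Fr
\le3\sqrt{N\tr(\bm\Pi\bm\Sigma)}+\sqrt{\tr(\bm g''\bm\Sigma\bm g''^{\top})} .
\]
This proves~(\ref{eqn:fields}) for this $\nu$, with $\tau N$ in place of $2\tau N$.

Next consider the RBMs on $(V\setminus A)\cup H$ with weights $(\beta g_{i,j}/\sqrt N)_{i\notin A}$ and priors proportional to $e^{\phi_u}$. Restrict $\beta\in[0,B]$ and all $\phi_u(a)\in[-N^2,0]$ to multiples of $N^{-20}$. Their hidden marginals form a family of $e^{O(N\ln N)}$ laws, each determined by the rows outside $A$. By a union bound, the preceding estimate holds with overwhelming probability for all $2^n$ sets $A$ and all members of their families.

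Finally, let $\nu$ be as in the statement. It is the hidden marginal of an RBM on $(V\setminus A)\cup H$, because the pinned values and the fields $\sum_{i\in A}w_{i,j}v_i$ can be absorbed into the priors. Normalize each log-prior to have maximum zero, raise all its values below $-N^2$ to $-N^2$, and round the log-priors and $\beta$ to the grid. The interaction energy is bounded by $BN^{3/2}$. Hence the truncation changes the law by at most $qN\exp(-N^2+2BN^{3/2})$ in total variation, and the rounding changes it by $O(N^{-18})$. The entries of the mean and covariance thus change by $O(N^{-18})$. Since $\|\bm g\|_\Fr,\|\bm g''\|_\Fr\le N$, both sides of~(\ref{eqn:fields}) change by $o(1)$, which the remaining $\tau N$ absorbs.
\end{proof}

\subsection{A single unit and its local field}

In the SK model at high temperature, the local field is asymptotically a mixture of two Gaussians, and this yields the TAP equations~\cite{Chatterjee}. The next lemma identifies the mixture as soon as each component is nearly Gaussian.

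\begin{lemma}
\label{lem:scalar}
For all $\eps,L>0$, there is $\kappa=\kappa(\eps,L,\cX,B)>0$ with the following property. Let $\beta\le B$, $\rho\in[0,1]$, and $s:=\beta^2\rho$. Let $v\in\cX$ have law $\pi$ and mean $\bar v$. Let $\zeta$ be a finitely valued real variable with mean $\bar\zeta$, such that $\Pr(v=a\mid\zeta)\propto p(a)e^{\beta a\zeta}$ for some prior $p$. Put $\theta_a:=\E[\zeta\mid v=a]$ and
\[
d:=\sum_a\pi(a)\,\Big\|\E\big[e^{\mathrm i\xi(\zeta-\theta_a)}\mid v=a\big]-e^{-\rho\xi^2/2}\Big\|_\star .
\]
If $\Var\zeta\le L$ and $d\le\kappa$, then
\[
|I(v;\zeta)-J(\pi,s)|\le\eps,\qquad|\beta\Cov(v,\zeta)-s\Var v|\le\eps .
\]
If also $\cX=\{-1,1\}$, $p(a)\propto e^{ba}$, and $|\bar v|\le1/2$, then $|\tanh^{-1}\bar v-b-\beta\bar\zeta+s\bar v|\le\eps$.
\end{lemma}

\begin{proof}
By absorbing $e^{\beta a\bar\zeta}$ into $p(a)$, we may assume $\bar\zeta=0$. Suppose that one of the conclusions fails along a sequence with $d\to0$. Pass to a subsequence on which $\pi$, $\beta$, and $\rho$ converge, and let $\cX_0$ be the support of the limit of $\pi$. We use the same letters for the limits.

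We have $\pi(a)\theta_a^2\le L$. Thus $\pi(a)\theta_a\to0$ for $a\notin\cX_0$, and we may assume that $\theta_a$ converges for $a\in\cX_0$. For $a\in\cX_0$, the conditional characteristic functions converge almost everywhere along a further subsequence. Hence the law $P_a$ of $\zeta$ given $v=a$ converges weakly to $\mathcal N(\theta_a,\rho)$, a point mass if $\rho=0$.

For $a,a'\in\cX_0$, Bayes' rule gives
\begin{align}
P_a(d\zeta)=R_{a,a'}\,e^{\beta(a-a')\zeta}P_{a'}(d\zeta),\qquad R_{a,a'}:=\frac{p(a)\pi(a')}{p(a')\pi(a)} .
\label{eqn:tilt}
\end{align}
Integrate a nonnegative continuous function of compact support that is positive at both limiting means. This shows that $R_{a,a'}$ has a limit in $(0,\infty)$. Integrating arbitrary continuous functions of compact support then shows that~(\ref{eqn:tilt}) holds for the limiting Gaussians. Therefore, $\theta_a-\theta_{a'}=\beta\rho(a-a')$ in the limit. Since $\sum_{a\in\cX_0}\pi(a)\theta_a=0$ in the limit, $(v,\zeta)$ converges in law to the pair defined by
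\[
\zeta=\beta\rho\,(v-\bar v)+\sqrt\rho\,\xi ,
\]
whose MI is $J(\pi,s)$.

It follows that $\beta\Cov(v,\zeta)=\beta\sum_aa\,\pi(a)\theta_a\to s\Var v$. Conditioning on $v\in\cX_0$ changes $I(v;\zeta)$ by $o(1)$. After this conditioning, equation~(\ref{eqn:tilt}) shows that the posterior of $v$ converges, locally uniformly in $\zeta$, to that of the limiting pair. Entropy is bounded and continuous on the simplex, so $I(v;\zeta)\to J(\pi,s)$. In the binary case with $|\bar v|\le1/2$, we have $\cX_0=\cX$. The total mass of the limit of~(\ref{eqn:tilt}) gives $R_{1,-1}\to e^{2s\bar v}$, while $R_{1,-1}=\exp(2b-2\tanh^{-1}\bar v)$ by definition. Since $J$ is continuous, each conclusion holds eventually, which is a contradiction.
\end{proof}

\subsection{Completion of the proof}

Fix $\bm g$ in the events of Lemmas~\ref{lem:onsager} and~\ref{lem:fields}, and of Lemma~\ref{lem:fields} with the layers exchanged. Given $\beta$ and the priors, choose $\eta$ by Lemma~\ref{lem:pinning}. All estimates below are uniform in these choices. The constants $K$ depend only on $(q,B)$, and the constants $K_\eps$ only on $(q,B,\eps)$.

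Let $\nu$ be the law of $\bm h$ under $\mu$, with covariance $\bm\Sigma$. Lemma~\ref{lem:pinning} and equations~(\ref{eqn:split}), (\ref{eqn:T_bounds}), and~(\ref{eqn:mean_D}) give
\[
\E\,\overline\cD(\nu)\le K_\eps N^{-1/8},\qquad
\E\|\bm\Sigma\|_\Fr\le K_\eps\sqrt N,\qquad
\E\tr(\bm g''\bm\Sigma\bm g''^{\top})\le\tau^2N^2/\eps .
\]
Let $\nu^{i,a}$ be the law of $\bm h$ under $\mu(\,\cdot\mid v_i=a)$. The set $S\cup\{i\}$ has the law of $S$ conditioned on $i\in S$. Therefore, by Lemma~\ref{lem:fields},
\begin{align}
\E\sum_{i\in V}\sum_a\mu_i(a)\,\cD(\bm g_i,\nu^{i,a})=\frac1\eta\,\E\sum_{i\in S\cap V}\cD(\bm g_i,\nu)\le K_\eps\tau N+o(N).
\label{eqn:exchange}
\end{align}

Under $\mu$, the unit $v_i$ and the field $\zeta_i:=\bm g_i\cdot\bm h/\sqrt N$ have the form required in Lemma~\ref{lem:scalar}. Take $\rho=Y/N$, so that $s=\sigma^2Y$, and let $d_i$ be the corresponding value of $d$. If $Y^{i,a}$ is the trace of the covariance of $\nu^{i,a}$, then
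\[
d_i\le\sum_a\mu_i(a)\Big(\cD(\bm g_i,\nu^{i,a})+\frac{|Y^{i,a}-Y|}{N}\Big).
\]
The variances of two laws on $[-1,1]$ differ by at most three times their $\ell^1$ distance. By equation~(\ref{eqn:pinsker}), the second terms thus contribute at most $3\sqrt{2T(\mu)}$ to $\sum_id_i$. Together with~(\ref{eqn:exchange}), this gives $\E\sum_id_i\le K_\eps\tau N+o(N)$. Moreover, equation~(\ref{eqn:split}) gives
\[
\E\sum_{i\in V}\Var_\mu\zeta_i=\frac1N\E\tr(\bm g\bm\Sigma\bm g^\top)\le18N+\frac{2\tau^2N}{\eps}\le20N .
\]

Take $L:=20/\eps$, and take $\kappa$ from Lemma~\ref{lem:scalar}. Then fix $\tau\le\eps^2$ so small that $\E\sum_id_i\le\eps\kappa N$ for large $N$. By Markov's inequality, the expected number of visible units violating $\Var_\mu\zeta_i\le L$ or $d_i\le\kappa$ is at most $2\eps N$. Lemma~\ref{lem:scalar} applies to all other visible units, which proves the claim about~(\ref{eqn:TAP_equation}).

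Every visible unit satisfies $I_\mu(v_i;\bm h)=I_\mu(v_i;\zeta_i)\le\ln q$ and $s\Var_\mu v_i\le B^2$. It also satisfies $\Cov_\mu(v_i,\zeta_i)\ge0$, because the conditional mean of $v_i$ is nondecreasing in $\zeta_i$. Using these bounds for the exceptional units, we obtain
\begin{align}
\E\sum_{i\in V}I_\mu(v_i;\bm h)&\le\E\sum_{i\in V}J(\mu_i,\sigma^2Y)+K\eps N,\label{eqn:one_layer}\\
\E\la\bm x^\top\bm w\bm y\ra=\E\sum_{i\in V}\beta\Cov_\mu(v_i,\zeta_i)&\ge\sigma^2\E[XY]-K\eps N.\nonumber
\end{align}
The same argument applies to the hidden layer. By equation~(\ref{eqn:T_bounds}), $\sigma^2\E\la|\bm x|^2|\bm y|^2\ra=\sigma^2\E[XY]+o(N)$. Since $\tau\le\eps^2$, Lemmas~\ref{lem:pinning} and~\ref{lem:onsager} now give
\[
\E\TC(\mu)\ge\frac{\sigma^2}{2}\E[XY]-K\eps N .
\]
We substitute this, equation~(\ref{eqn:one_layer}), and its hidden counterpart into equation~(\ref{eqn:decomposition}), and obtain $\E I_\mu(\bm v;\bm h)\le\E\Psi(\mu)+K\eps N$. Finally, for each $S$,
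\[
I(\bm v;\bm h)\le I(\bm v;\bm h,\bm z_S)\le I(\bm v;\bm h\mid\bm z_S)+|S|\ln q .
\]
Averaging over $S$, with $\E|S|\le2\eps N$, proves equation~(\ref{eqn:TAP_bound}). \qed

\section{Exact Evaluations of the Mutual Information}
\label{app:exact}

Here all units have the same prior $p$. Let $\Lambda(r):=\ln\sum_ap(a)e^{ar}$, and let $\la\cdot\ra$ be the expectation under $P$. The MI is the mean of $\ln P(\bm v\mid\bm h)+\ln P(\bm h\mid\bm v)-\ln P(\bm v,\bm h)$, so
\begin{align}
I(\bm v;\bm h)=\ln Z+\la\Phi\ra,\qquad
\Phi:=\bm v^\top\bm w\bm h-\sum_{i\in V}\Lambda\big((\bm w\bm h)_i\big)-\sum_{j\in H}\Lambda\big((\bm w^\top\bm v)_j\big).
\label{eqn:Phi}
\end{align}

For unbiased binary units, $\Lambda=\ln\cosh$, and we use planting~\cite{ACO}. Let $\E_w$ be the average over the weights. The planted law of $(\bm w,\bm v,\bm h)$ has density $e^{\bm v^\top\bm w\bm h}/\E_wZ$ relative to the law in which $(\bm v,\bm h)$ is uniform and independent of $\bm w$. Suppose that $\|\bm w\|_\op=O(1)$ with probability tending to one, and that
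\begin{enumerate}
\item[(a)] $N^{-1}\ln(Z/\E_wZ)\to0$ in probability;
\item[(b)] for some constant $\phi$ and every $\eps>0$, the event $A_\eps:=\{|\Phi-N\phi|>\eps N\}$ has exponentially small planted probability.
\end{enumerate}
That probability equals $\E_w[Z\la\mathbf 1_{A_\eps}\ra]/\E_wZ$. By Markov's inequality and (a), $\la\mathbf 1_{A_\eps}\ra\to0$ in probability. Since $|\Phi|\le3N\|\bm w\|_\op$, we conclude that
\begin{align}
I(\bm v;\bm h)=\ln\E_wZ+N\phi+o(N)\quad\text{in probability.}
\label{eqn:planting}
\end{align}
Condition (a) holds if $\E_wZ^2\le e^{o(N)}(\E_wZ)^2$ and $\ln Z$ has sub-Gaussian fluctuations of order $\sqrt N$. Indeed, the Paley--Zygmund inequality gives $Z\ge\E_wZ/2$ with probability $e^{-o(N)}$. Concentration then forces $\E_w\ln Z\ge\ln\E_wZ-o(N)$, and Jensen's inequality gives the reverse bound.

\subsection{Proof of Theorem~\ref{thm:binary}(i)}

The following second-moment calculation is standard (cf.\ reference~\cite{Barra}). We have $\ln\E_wZ=nm\sigma^2/2$. For $\beta<\bc$, we have $nm\sigma^4=\lv\lh\beta^4<1$. Averaging over two independent uniform configurations and using $\cosh r\le e^{r^2/2}$ gives
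\[
\frac{\E_wZ^2}{(\E_wZ)^2}=\E\,e^{\sigma^2(\bm v\cdot\bm v')(\bm h\cdot\bm h')}
\le\E\,e^{m\sigma^4(\bm v\cdot\bm v')^2/2}
=\int D\xi\,\cosh^n(\sqrt m\,\sigma^2\xi)\le\frac1{\sqrt{1-nm\sigma^4}} .
\]
The function $\ln Z$ is $O(\sqrt N)$-Lipschitz in $\bm g$, so (a) holds. It extends to $\beta=\bc$, because $N^{-1}\ln Z$ is uniformly Lipschitz in $\beta$ when $\|\bm g\|_\op\le2\sqrt N$.

Under the planted law, given $(\bm v,\bm h)$, we have $\bm w=\sigma\tilde{\bm g}+\sigma^2\bm v\bm h^\top$ with $\tilde{\bm g}$ standard Gaussian. Thus $v_i(\bm w\bm h)_i\sim\mathcal N(m\sigma^2,m\sigma^2)$ and $h_j(\bm w^\top\bm v)_j\sim\mathcal N(n\sigma^2,n\sigma^2)$. The conditional mean of $\Phi$ is therefore
\[
N\phi=nJ(m\sigma^2)+mJ(n\sigma^2)-nm\sigma^2 .
\]
Since $\Phi$ is $O(\sqrt N)$-Lipschitz in $\tilde{\bm g}$, (b) holds. Equation~(\ref{eqn:planting}) gives $I(\bm v;\bm h)/N\to F(\beta^2)$. \qed

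\subsection{Proof of Theorem~\ref{thm:orthogonal}}

We again use a second moment, as was done for one-layer orthogonally invariant models in reference~\cite{BS}. The entry $O_{1,1}$ has density proportional to $(1-r^2)^{(n-3)/2}$. By Laplace's method, locally uniformly in $\theta\ge0$,
\[
\frac1n\ln\E_we^{n\theta O_{1,1}}\to\Gamma(\theta):=\max_{|r|<1}\Big\{\theta r+\frac12\ln(1-r^2)\Big\}.
\]
If $\theta^2=s(1+s)$ with $s\ge0$, the maximizer is $r=\sqrt{s/(1+s)}$, and
\[
\Gamma(\theta)=s-\frac12\ln(1+s),\qquad\Gamma'(\theta)=r,\qquad\theta^2\Gamma''(\theta)=\frac{r^2}{1+r^2}\le\frac12 .
\]
Hence $\Gamma$ is increasing and convex, and $\Gamma(\theta)+\frac12\ln\theta$ is concave. From now on, $\theta=\sqrt{12}$, so $s=3$ and $\ln\E_wZ=n(3-\ln2)+o(n)$.

Consider two configurations with overlaps $q_{\mathrm v}:=\bm v\cdot\bm v'/n$ and $q_{\mathrm h}:=\bm h\cdot\bm h'/n$, and put $\rho:=(q_{\mathrm v}+q_{\mathrm h})/2$. The vectors $\bm v\pm\bm v'$ are orthogonal to each other, as are $\bm h\pm\bm h'$. By invariance, $\bm v^\top\bm O\bm h+\bm v'^{\top}\bm O\bm h'$ has the law of
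\[
n\sqrt{(1+q_{\mathrm v})(1+q_{\mathrm h})}\,O_{1,1}+n\sqrt{(1-q_{\mathrm v})(1-q_{\mathrm h})}\,O_{2,2}.
\]
The square roots are at most $1+\rho$ and $1-\rho$, respectively. Given the first column, $O_{2,2}$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-1}$, multiplied by a number in $[0,1]$. By the Chernoff bound, the fraction of pairs with a given $\rho$ is at most $e^{-n(\rho^2+\rho^4/6)}$. Therefore,
\begin{align*}
\frac1n\ln\frac{\E_wZ^2}{(\E_wZ)^2}&\le\max_{|\rho|\le1}\Big\{\Delta(\rho)-\rho^2-\frac{\rho^4}{6}\Big\}+o(1),\\
\Delta(\rho)&:=\Gamma(\theta+\theta\rho)+\Gamma(\theta-\theta\rho)-2\Gamma(\theta).
\end{align*}
For $\rho^2\le3/4$, the concavity above gives $\Delta(\rho)\le-\frac12\ln(1-\rho^2)\le\rho^2$; the last inequality follows from convexity in $\rho^2$ and $\ln2<3/4$. For $\rho^2\ge3/4$, the convexity of $\Gamma$ gives
\[
\Delta(\rho)\le\Delta(1)=\frac{\sqrt{193}-13}{2}-\frac12\ln\frac{\sqrt{193}+1}{32}<0.83<\frac{27}{32}\le\rho^2+\frac{\rho^4}{6}.
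\]
The maximum is thus zero.

The function $\ln Z$ is $\theta n$-Lipschitz in $\bm O$ for the Frobenius norm. It is unchanged when a column is reversed, so we may take $\bm O\in SO(n)$. On this group, a $1$-Lipschitz function has sub-Gaussian fluctuations of order $n^{-1/2}$~\cite{Meckes}. This proves (a).

Under the planted law, given $(\bm v,\bm h)$, the unit vector $\bm O\bm h/\sqrt n$ has density proportional to $e^{n\theta r}$, where $r$ is its component along $\bm v$. This component concentrates exponentially at $\sqrt3/2$, and the orthogonal component has a uniform direction. Represent that direction by a standard Gaussian vector $\bm\xi$, projected and normalized. Then, for every $\eps>0$,
\[
|\bm w\bm h-3\bm v-\sqrt3\,\bm\xi|\le\eps\sqrt n
\]
outside an event of exponentially small probability. The analogous statement holds for $\bm w^\top\bm v$. Since $\ln\cosh$ is Lipschitz, (b) holds with $N\phi=n\{3-2(3-J(3))\}$. Equation~(\ref{eqn:planting}) gives $I(\bm v;\bm h)/n\to2J(3)-\ln2$. \qed

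\subsection{Proof of Theorem~\ref{thm:general}(ii)}

Fix $0<t<\bc^2$ with $F_\G(t)>C_\G(\alpha)-\delta/2$, and take
\[
\beta^2=u(t):=\frac{t}{(1+\lv t)(1+\lh t)} .
\]
On $[0,\bc^2]$, the function $u$ increases strictly to $(\sqrt{\lv}+\sqrt{\lh})^{-2}$. Since $\|\bm g\|_\op/\sqrt N\to\sqrt{\lv}+\sqrt{\lh}$, there is a constant $\rho<1$ such that $\|\bm w\|_\op\le\rho$ with probability tending to one. We work on this event.

Let $P_\G$ be the RBM with standard Gaussian priors. It is a centered Gaussian law whose covariance has norm at most $(1-\rho)^{-1}$, and its partition function is $Z_\G=\det(\bm 1-\bm w^\top\bm w)^{-1/2}$. By the Marchenko--Pastur law~\cite{BaiSilverstein}, the series $N^{-1}\sum_{k\ge1}u^k\tr(\bm g^\top\bm g/N)^k$ converges to the solution $R(u)$ of $R=u(\lv+R)(\lh+R)$ that vanishes at $u=0$. Substitution shows that $R(u(t))=\lv\lh t$. Consequently,
\begin{align}
\frac{\ln Z_\G}{N}\to\int_0^{\beta^2}\frac{R(u)}{2u}\,du
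=\frac{\lv\lh}{2}\int_0^t\Big(\frac1{1+\lv t'}+\frac1{1+\lh t'}-1\Big)dt'=F_\G(t).
\label{eqn:ZG}
\end{align}

We now quantize the units. For an integer $L\ge1$, partition $\mathbb R$ into intervals of length $1/L$ in $[-L,L]$ and two tails. Let $\hat a$ be the standard Gaussian conditional mean of the cell containing $a$. Let $p$ be the law of $\hat\xi$, and let $\cX$ be its support. Jensen's inequality gives $\Lambda(r)\le r^2/2$. We have $|a-\hat a|\le1/L$ on the inner cells and $|a-\hat a|\le|a|$ on the tails. The coordinates under $P_\G$ are centered Gaussians of bounded variance, so $N^{-1}\E_\G|\bm z-\hat{\bm z}|^2\to0$ as $L\to\infty$, uniformly in $N$ and $\bm w$. Given $\eps>0$, we can thus fix $L$ so that the partition function $Z$ with prior $p$ satisfies
\[
\ln Z_\G-\ln Z=-\ln\E_\G\exp\big(\hat{\bm v}^\top\bm w\hat{\bm h}-\bm v^\top\bm w\bm h\big)
\le\E_\G\big[\bm v^\top\bm w\bm h-\hat{\bm v}^\top\bm w\hat{\bm h}\big]\le\eps N .
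\]

Let $\tilde P$ have density $\exp(\hat{\bm v}^\top\bm w\hat{\bm h})/Z$ relative to the standard Gaussian law on $\mathbb R^N$. Under $\tilde P$, the vector $\hat{\bm z}$ follows the RBM with prior $p$. Given $\hat{\bm z}$, the coordinates of $\bm z-\hat{\bm z}$ are independent and centered. Hence $\bm v^\top\bm w\bm h$ and $\hat{\bm v}^\top\bm w\hat{\bm h}$ have the same mean, and
\[
\KL(\tilde P\,\|\,P_\G)=\ln Z_\G-\ln Z\le\eps N .
\]
Put $\Phi_\G(\bm z):=\bm v^\top\bm w\bm h-\frac12|\bm w\bm h|^2-\frac12|\bm w^\top\bm v|^2$. Equation~(\ref{eqn:Phi}), the bound on $\Lambda$, and the same conditional independence give
\[
I(\hat{\bm v};\hat{\bm h})\ge\ln Z+\E_{\tilde P}\Phi_\G(\hat{\bm z})\ge\ln Z_\G-\eps N+\E_{\tilde P}\Phi_\G(\bm z).
\]
Under $P_\G$, the conditional means of the layers are $\bm w\bm h$ and $\bm w^\top\bm v$, so $\E_\G\Phi_\G=0$. After diagonalization, $\Phi_\G$ has the law of $\sum_{l=1}^Na_l(\xi_l^2-1)$, where the $\xi_l$ are independent standard Gaussians and the $a_l$ are bounded in terms of $\rho$. Hence $\ln\E_\G e^{-\sqrt\eps\,\Phi_\G}\le K_\rho\eps N$ for small $\eps$. The entropy inequality yields $\E_{\tilde P}\Phi_\G\ge-(K_\rho+1)\sqrt\eps\,N$. Taking $\eps$ small and using equation~(\ref{eqn:ZG}) completes the proof. \qed

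\end{document}
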